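# A SHORT PROOF OF THE DETERMINISTIC EQUIVALENT FOR CONCENTRATED MIXTURES, WITH APPLICATION TO RANDOM NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a short proof of the core theorem of Louart and Couillet: for a mixture of concentrated vectors, the expected resolvent of the sample covariance matrix lies within $O(\sqrt p/n)$ of an explicit matrix. We measure the error relative to the resolvent itself. The proof then reduces to two moment bounds, one Cauchy–Schwarz inequality and a monotonicity argument. It allows any number of classes and means of norm $\sqrt p$, under a mild balance condition without which the statement fails. The Gaussian limit announced by the same authors for the output of a ridge regression is false as stated. We derive the correct law from the resolvent theorem and confirm their formulas for its mean and covariance.

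***Index Terms*—** Random matrix theory, deterministic equivalents, concentration of measure, ridge regression, extreme learning machines.

## 1. INTRODUCTION

An extreme learning machine (ELM) is a ridge regression on non-linear features. These features have dependent entries, but they are concentrated whenever the inputs are and the activation is Lipschitz. On this basis, Louart and Couillet [1] stated two results. The first [1, Th. 2] is a deterministic equivalent for the resolvent of the sample covariance matrix. Its proof is sketched, and the stability of the fixed point is left to the literature. The second [1, Th. 3] is a central limit theorem for the regression output, whose proof is deferred.

Complete proofs of the first result and of its variants came later. The one in [2] rests on a calculus for sums and products of concentrated variables. Chouard [3] treats identically distributed columns with bounded mean, using Hanson–Wright inequalities and a contraction estimate for the fixed point map. Louart [4] handles general second moments through a stability theory with matrix spectral parameters. The last two works also cover complex parameters and other norms, which we do not consider. A relative bound of order $\sqrt p/n$ appears in [5] for unregularized i.i.d. samples, conditionally on an event controlling the spectrum.

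In this article, we keep the leave-one-out decomposition of [1, 2] and shorten what follows it, through two observations. (i) All error terms share one factor, whose squares sum to at most the resolvent. A single Cauchy–Schwarz inequality, evaluated on an eigenvector, then gives a relative bound. (ii) Stability of the fixed point can be read on one extremal coordinate. This is a quantitative form of Yates' uniqueness argument [6], versions of which are used for deterministic equivalents in [7, 8]. We need no Hanson–Wright inequality, bound on the norm of the data matrix, exceptional event, contraction rate or earlier random matrix theorem.

The second result of [1] cannot be proved as stated, as Section 3.3 shows. Non-Gaussian scores were exhibited in [9]. The right form of the law, a projection of the test vector plus independent Gaussian noise, is given in [10] under a Gaussianity assumption on the estimator, and related central limit theorems are proved in [11, 12]. We establish this law in the setting of [1], large means included.

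**Notation.** The constants $C,c>0$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $z$ and on the constants in the assumptions. The Euclidean, operator, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For symmetric matrices, $P=(1\pm\eta)P'$ means $(1-\eta)P'\preceq P\preceq(1+\eta)P'$.

## 2. SYSTEM SETTING

### 2.1. Basic facts on Gaussian concentration

We use two classical facts about a standard Gaussian vector $g$ of any dimension. The first is Gaussian concentration [13]: if $X$ is a $C$-Lipschitz image of $g$ and $f$ is real and $\lambda$-Lipschitz, then
$$\mathbb P(|f(X)-\mathbb Ef(X)|\ge t)\le Ce^{-ct^2/\lambda^2},\qquad\text{hence}\qquad \|f(X)-\mathbb Ef(X)\|_{L^8}\lesssim\lambda. \tag{1}$$

The second, needed only in Section 3.2, is the covariance identity [14]. Let $g'$ be an independent copy of $g$ and $g_\sigma=\sigma g+\sqrt{1-\sigma^2}\,g'$. If $f,h$ are locally Lipschitz and square integrable along with their gradients, then
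$$\operatorname{Cov}(f(g),h(g))=\int_0^1\mathbb E\big[\nabla f(g_\sigma)^{\mathsf T}\nabla h(g)\big]\,d\sigma. \tag{2}$$
By Cauchy–Schwarz, this implies the Poincaré inequality $\operatorname{Var}f(X)\lesssim\mathbb E|\nabla f(X)|^2$ for smooth $f$.

### 2.2. Setting

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, $m_i=\mathbb Ex_i$ and $\Sigma_i=\mathbb E[x_ix_i^{\mathsf T}]$. We assume:

- **(A1)** The $x_i$ are independent $C$-Lipschitz images of standard Gaussian vectors.
- **(A2)** $p\le Cn$ and $\operatorname{tr}\Sigma_i\le Cp$ for all $i$.
- **(A3)** $\Sigma_i\preceq C\big(I_p+\frac1n\sum_j\Sigma_j\big)$ for all $i$.

Assumptions (A1) and (A2) come from [1], where the $x_i$ fall into $k$ classes of sizes $n_\ell$. Assumption (A3) holds as soon as each class has either a proportion $n_\ell/n\ge c$ or a bounded mean. No such condition is written in [1], but the theorem fails without one (Section 3.3).

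Put
$$a_i=x_i/\sqrt n,\qquad A=[a_1,\dots,a_n],\qquad S_i=\Sigma_i/n,\qquad \varepsilon=\sqrt p/n\lesssim n^{-1/2}.$$
By (A1), the matrix $X$ satisfies (1) for the Frobenius norm. Together with (A2), this gives, for all $v\in\mathbb R^p$,
$$\operatorname{tr}S_i\lesssim \frac pn\lesssim 1,\quad \|\operatorname{Cov}x_i\|\lesssim1,\quad \big\||a_i|\big\|_{L^8}\lesssim\sqrt{\frac pn},\quad \|v^{\mathsf T}a_i\|_{L^4}^2\lesssim v^{\mathsf T}S_iv+\frac{|v|^2}{n}. \tag{3}$$

## 3. MAIN RESULTS

### 3.1. Resolvent of the sample covariance matrix

Fix $z>0$ and a deterministic symmetric matrix $Z\succeq zI_p$. The case of [1] is $Z=zI_p$. The resolvent $Q=(AA^{\mathsf T}+Z)^{-1}$ satisfies
$$QAA^{\mathsf T}Q\preceq Q\preceq z^{-1}I_p,\qquad A^{\mathsf T}QA\preceq I_n. \tag{4}$$
If $Q'$ is the resolvent of $A'$, then $Q-Q'=Q[(A'-A)A'^{\mathsf T}+A(A'-A)^{\mathsf T}]Q'$. By (4), the map $X\mapsto Q$ is therefore $Cn^{-1/2}$-Lipschitz in Frobenius norm. The same facts hold for the resolvent $Q_{-i}$ of the matrix $A_{-i}$ obtained by deleting column $i$.

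For $\tau\in(-1,\infty)^n$, define
$$K(\tau)=Z+\sum_{i=1}^n\frac{S_i}{1+\tau_i},\qquad r_i(\tau)=\tau_i-\operatorname{tr}S_iK(\tau)^{-1}.$$

**Lemma 1** (Fixed point)**.** *The system $r(\delta)=0$ has a unique solution $\delta\in\mathbb R_+^n$. Let $\bar Q=K(\delta)^{-1}$. If $\max_i|r_i(\tau)|\le\eta$, then $K(\tau)^{-1}=(1\pm\eta)\bar Q$.*

*Proof.* The map $\tau\mapsto(\operatorname{tr}S_iK(\tau)^{-1})_i$ is continuous, nondecreasing and bounded on $\mathbb R_+^n$. Its iterates from $0$ thus increase to a fixed point $\delta$.

Given $\tau,\tau'$, let $\lambda=\max\{1,\max_i\frac{1+\tau_i}{1+\tau_i'}\}$, so that $K(\tau)^{-1}\preceq\lambda K(\tau')^{-1}$. If $\lambda>1$, an index $i$ attaining the maximum satisfies
$$1+r_i(\tau)\ \ge\ \lambda(1+\tau_i')-\lambda\operatorname{tr}S_iK(\tau')^{-1}\ =\ \lambda\,(1+r_i(\tau')).$$
For the pair $(\tau,\delta)$ this gives $\lambda\le1+\eta$, and for the pair $(\delta,\tau)$ it gives $1/\lambda\ge1-\eta$. These are the two claimed bounds. When $\eta=0$, they force $\tau=\delta$. □

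Since $\delta_i=\frac1n\operatorname{tr}\Sigma_i\bar Q$ depends only on the class of $i$, the matrix $\bar Q$ is that of [1] when $Z=zI_p$.

**Theorem 1.** *Under (A1)–(A3),*
$$\mathbb EQ=\Big(1\pm C\frac{\sqrt p}{n}\Big)\bar Q,\qquad\text{and in particular}\qquad\|\mathbb EQ-\bar Q\|\le C\frac{\sqrt p}{n}.$$
*Moreover, for every deterministic $U\in\mathbb R^{p\times p}$ and $t>0$,*
$$\mathbb P\big(|\operatorname{tr}U(Q-\bar Q)|\ge t\big)\le Ce^{-cnt^2/\|U\|_1^2}.$$

*Proof.* Let
$$G=\mathbb EQ,\qquad q_i=a_i^{\mathsf T}Q_{-i}a_i,\qquad \tau_i=\mathbb Eq_i,\qquad D_i=S_i^{1/2}Q_{-i}S_i^{1/2},$$
and write $K=K(\tau)$. Note that $0\le\tau_i\le z^{-1}\operatorname{tr}S_i\lesssim1$.

*Step 1: two moment bounds.* We claim that
$$\|q_i-\tau_i\|_{L^4}\lesssim\varepsilon,\qquad \mathbb E\|D_i\|_F^2\lesssim\varepsilon^2. \tag{5}$$

Let $h=|Q_{-i}^{1/2}a_i|$, and define $h'$ likewise with an independent copy of $a_i$. Given $Q_{-i}$, the variable $h$ is $Cn^{-1/2}$-Lipschitz in $x_i$. By Jensen's inequality, (1) and (3),
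$$\|q_i-\operatorname{tr}S_iQ_{-i}\|_{L^4}\le\|h^2-h'^2\|_{L^4}\le\|h-h'\|_{L^8}\|h+h'\|_{L^8}\lesssim\varepsilon.$$
The variable $\operatorname{tr}S_iQ_{-i}$ has mean $\tau_i$, and its Lipschitz constant in $X$ is $\lesssim n^{-1/2}\operatorname{tr}S_i\lesssim\varepsilon$. The first bound follows from (1).

For the second, splitting $\Sigma_i=\operatorname{Cov}x_i+m_im_i^{\mathsf T}$ gives
$$n\|D_i\|_F=\|Q_{-i}^{1/2}\Sigma_iQ_{-i}^{1/2}\|_F\le C\sqrt p+m_i^{\mathsf T}Q_{-i}m_i.$$
The last term is always $\lesssim p$, so it suffices to show that its mean is $\lesssim1$. Let $M=\mathbb EA_{-i}$. By (A3) and (3), $m_im_i^{\mathsf T}\preceq C(I_p+MM^{\mathsf T})$. Hence $\zeta=(I_p+MM^{\mathsf T})^{-1}m_i$ and $\alpha=M^{\mathsf T}\zeta$ satisfy $|\zeta|^2+|\alpha|^2=m_i^{\mathsf T}\zeta\lesssim1$. Now $m_i=A_{-i}\alpha+\zeta-(A_{-i}-M)\alpha$, so (4) and the independence of the columns give
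$$\mathbb E[m_i^{\mathsf T}Q_{-i}m_i]\lesssim|\alpha|^2+|\zeta|^2+\sum_{j\ne i}\alpha_j^2\operatorname{tr}S_j\lesssim1.$$

*Step 2: the relative bound.* Put $\rho_i=(\tau_i-q_i)a_i+S_iQ_{-i}a_i$. The resolvent identity reads $Qa_ia_i^{\mathsf T}Q_{-i}=Q_{-i}-Q$, and implies $(1+q_i)Qa_i=Q_{-i}a_i$. By independence, $\mathbb E[Q_{-i}a_ia_i^{\mathsf T}]=\mathbb E[Q_{-i}]S_i$. Therefore
$$\mathbb E[Qa_i\rho_i^{\mathsf T}]=(1+\tau_i)\,\mathbb E[Qa_ia_i^{\mathsf T}]-GS_i.$$
Dividing by $1+\tau_i$ and using $\sum_iQa_ia_i^{\mathsf T}=I_p-QZ$, we obtain
$$I_p-GK=\sum_{i=1}^n\frac{\mathbb E[Qa_i\rho_i^{\mathsf T}]}{1+\tau_i}. \tag{6}$$

Fix $u,v\in\mathbb R^p$. By (4), $\sum_i\mathbb E(u^{\mathsf T}Qa_i)^2\le u^{\mathsf T}Gu$. By (3), (5) and $\tau_i\lesssim1$,
$$\sum_i\mathbb E(\rho_i^{\mathsf T}v)^2\le2\sum_i\Big(\|q_i-\tau_i\|_{L^4}^2\|a_i^{\mathsf T}v\|_{L^4}^2+\mathbb E|D_iS_i^{1/2}v|^2\Big)\lesssim\varepsilon^2\,v^{\mathsf T}Kv.$$
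The Cauchy–Schwarz inequality applied to (6) then yields
$$|u^{\mathsf T}(I_p-GK)v|^2\lesssim\varepsilon^2\,(u^{\mathsf T}Gu)\,(v^{\mathsf T}Kv).$$
Take an eigenvector $GKv=\lambda v$ and $u=Kv$. The inequality becomes $(1-\lambda)^2\lesssim\varepsilon^2\lambda$, so $|\lambda-1|\lesssim\varepsilon$. As $GK$ is similar to $K^{1/2}GK^{1/2}$, we have shown that
$$G=(1\pm C\varepsilon)K^{-1}. \tag{7}$$

*Step 3: conclusion.* We have
$$r_i(\tau)=\mathbb E\operatorname{tr}S_i(Q_{-i}-Q)+\operatorname{tr}S_i(G-K^{-1}).$$
Since $0\preceq Q_{-i}-Q\preceq Q_{-i}a_ia_i^{\mathsf T}Q_{-i}$, the first term lies between $0$ and $\mathbb E\|D_i\|_F^2\lesssim\varepsilon^2$. The second is $O(\varepsilon)$ by (7). Lemma 1 gives $K^{-1}=(1\pm C\varepsilon)\bar Q$, and (7) then gives $G=(1\pm C\varepsilon)\bar Q$.

Finally, $\operatorname{tr}UQ$ is $C\|U\|_1n^{-1/2}$-Lipschitz in $X$, and its mean is within $t_0=C\|U\|_1n^{-1/2}$ of $\operatorname{tr}U\bar Q$. For $t\ge2t_0$, the tail bound is (1) applied at $t/2$. For $t<2t_0$, it holds once the prefactor is large enough. □

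This proof uses (A1) only through independence and (1). It therefore covers every normally concentrated matrix with independent columns satisfying (A2) and (A3).

### 3.2. Ridge regression and ELM output

From now on, $Q$, $\bar Q$ and $\delta$ refer to $Z=zI_p$. Let $Y=[y_1,\dots,y_n]^{\mathsf T}\in\mathbb R^{n\times d}$ be deterministic, with $d$ fixed and $|y_i|\le C$. The regressor and its output are
$$\beta=\tfrac1nQXY,\qquad S(x)=\beta^{\mathsf T}x.$$
The test vector $x$ is independent of $X$ and has the law of one of the $x_i$. We denote its mean, second moment and covariance by $m$, $\Sigma$ and $B$.

Let $w_i=(1+\delta_i)^{-1}\in[c,1]$. By (A3), $mm^{\mathsf T}\preceq\Sigma\preceq C\bar Q^{-1}$, so $m^{\mathsf T}\bar Qm\lesssim1$. Define $\theta\in\mathbb R^n$ by
$$\theta_i=w_i\operatorname{tr}\Big(S_i\bar Q\Big(\Sigma+\sum_jw_j\theta_jS_j\Big)\bar Q\Big). \tag{8}$$
The constant terms of this linear system are nonnegative and $\lesssim1$. Its coefficients are nonnegative, with row sums at most $w_i\delta_i\le1-c$. It thus has a unique solution, and $0\le\theta_i\lesssim1$. Set
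$$\bar\beta=\frac1n\bar Q\sum_iw_im_iy_i^{\mathsf T},\qquad W=\frac1n\sum_iw_i\theta_i\,\mathbb E\big[(y_i-\bar\beta^{\mathsf T}x_i)(y_i-\bar\beta^{\mathsf T}x_i)^{\mathsf T}\big].$$

**Theorem 2.** *Under (A1)–(A3), and up to errors $O(n^{-1/4})$, the output $S(x)$ has mean $\bar\beta^{\mathsf T}m$ and covariance $\mathcal V=\bar\beta^{\mathsf T}B\bar\beta+W$. Moreover, uniformly for $\omega$ in any fixed bounded subset of $\mathbb R^d$,*
$$\mathbb Ee^{\mathrm i\omega^{\mathsf T}S(x)}=e^{-\omega^{\mathsf T}W\omega/2}\;\mathbb Ee^{\mathrm i\omega^{\mathsf T}\bar\beta^{\mathsf T}x}+O(n^{-1/4}).$$

*Proof.* Replacing $y_i$ by $\omega^{\mathsf T}y_i$, we may take $d=1$ and $\omega=1$. We may also assume $n$ large. Write $b=\mathbb E\beta$, $\xi=\beta-b$, $\Gamma=\mathbb E[\xi\xi^{\mathsf T}]$ and $\nu=\operatorname{tr}B\Gamma$.

*Step 1: fluctuations of $\beta$.* With $\hat y=Y/\sqrt n$, the vector $\beta$ minimizes $|\hat y-A^{\mathsf T}\beta|^2+z|\beta|^2$. Comparison with $0$ shows that both terms are $\lesssim1$. Differentiating $(AA^{\mathsf T}+zI_p)\beta=A\hat y$ gives
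$$\nabla_A(v^{\mathsf T}\beta)=Qv\,(\hat y-A^{\mathsf T}\beta)^{\mathsf T}-\beta\,(A^{\mathsf T}Qv)^{\mathsf T}.$$
By (4), the squared Frobenius norm of this gradient is $\lesssim v^{\mathsf T}Qv$. Thus $\beta$ is bounded and $Cn^{-1/2}$-Lipschitz in $X$. The Poincaré inequality and Theorem 1 give $\Gamma\preceq C\bar Q/n$, so
$$\|\Gamma\|+m^{\mathsf T}\Gamma m\lesssim1/n,\qquad \nu\lesssim1. \tag{9}$$

*Step 2: appending the labels to the data.* Let $e$ be the last basis vector of $\mathbb R^{p+1}$. For $P\succ0$ with upper left $p\times p$ block $P_0$, block inversion reads
$$P^{-1}=\operatorname{diag}(P_0^{-1},0)+uu^{\mathsf T}/s, \tag{10}$$
where $u$ minimizes $u^{\mathsf T}Pu$ subject to $u^{\mathsf T}e=1$, and $s$ is the minimum. In particular, $P^{-1}e=u/s$.

Because the labels are bounded, the vectors $\tilde x_i=(x_i,y_i)$ satisfy (A1)–(A3). Let $\tilde S_i=\frac1n\mathbb E[\tilde x_i\tilde x_i^{\mathsf T}]$, $\tilde B=\operatorname{diag}(B,0)$, and
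$$H=zI+\frac1n\sum_i\tilde x_i\tilde x_i^{\mathsf T},\qquad \bar H=zI+\sum_iw_i\tilde S_i,\qquad N=\tilde B+\sum_iw_i\theta_i\tilde S_i.$$
Then $0\preceq N\preceq C\bar H$ and $n\tilde S_i\preceq C\bar H$. We claim that
$$\mathbb E(H+t\tilde B)^{-1}=(1\pm Cn^{-1/2})(\bar H+tN)^{-1},\qquad 0\le t\le n^{-1/4}. \tag{11}$$

Indeed, for the augmented data and $Z=zI+t\tilde B$, we have $\bar H+tN=K(\tau)$ with
$$\tau_i=\frac{1+\delta_i}{1+t\theta_i}-1=\delta_i-\frac{t\theta_i}{w_i}+O(t^2).$$
Apply (10) to $P=\bar H+tN$. Since $n\tilde S_i\preceq CP$, the rank one term contributes $O(1/n)$ to $\operatorname{tr}\tilde S_iP^{-1}$. With $N_0$ the upper left block of $N$, it follows that
$$\operatorname{tr}\tilde S_iP^{-1}=\operatorname{tr}S_i(\bar Q^{-1}+tN_0)^{-1}+O(1/n)=\delta_i-t\operatorname{tr}S_i\bar QN_0\bar Q+O(t^2+1/n).$$
By (8), $\operatorname{tr}S_i\bar QN_0\bar Q=\theta_i/w_i-m^{\mathsf T}\bar QS_i\bar Qm=\theta_i/w_i+O(1/n)$. The residuals $r_i(\tau)$ are therefore $O(n^{-1/2})$, and (11) follows from Lemma 1 and Theorem 1.

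*Step 3: mean and variance.* Let $(u,s)$ and $(\bar u,\bar s)$ be the pairs that (10) associates with $H$ and $\bar H$. Then $u=(-\beta,1)$, $\bar u=(-\bar\beta,1)$ and $s,\bar s\in[z,C]$. In particular, $z|\bar\beta|^2\le\bar s\lesssim1$. The variable $1/s=e^{\mathsf T}H^{-1}e$ is $Cn^{-1/2}$-Lipschitz in $X$, so (1) and (11) give $\|s-\bar s\|_{L^2}\lesssim n^{-1/2}$.

Suppose $v^{\mathsf T}\bar H^{-1}v\lesssim1$. By (11) at $t=0$, we have $\mathbb E(v^{\mathsf T}H^{-1}e)^2\le z^{-1}\mathbb E[v^{\mathsf T}H^{-1}v]\lesssim1$, and
$$\mathbb E[v^{\mathsf T}u]=\bar s\,v^{\mathsf T}\mathbb E[H^{-1}]e+\mathbb E[(s-\bar s)\,v^{\mathsf T}H^{-1}e]=v^{\mathsf T}\bar u+O(n^{-1/2}).$$
This applies to all unit vectors and to every $v=\mathbb E\tilde x_i$. Hence
$$|b-\bar\beta|+|m^{\mathsf T}(b-\bar\beta)|\lesssim n^{-1/2}. \tag{12}$$

Next we differentiate in the regularizer, a standard device (see, e.g., [4]). Subtract (11) at $t=n^{-1/4}$ from (11) at $t=0$, and divide by $t$. Both inverses have first order expansions with remainder $O(t^2)$ in operator norm, so
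$$\big\|\mathbb E[H^{-1}\tilde BH^{-1}]-\bar H^{-1}N\bar H^{-1}\big\|\lesssim n^{-1/4}.$$
The last diagonal entries of these two matrices are $\mathbb E[\beta^{\mathsf T}B\beta/s^2]$ and $\bar u^{\mathsf T}N\bar u/\bar s^2=\mathcal V/\bar s^2$. Using $\|s-\bar s\|_{L^2}\lesssim n^{-1/2}$ and then (12), we get
$$\mathbb E[\beta^{\mathsf T}B\beta]=\mathcal V+O(n^{-1/4}),\qquad \nu=W+O(n^{-1/4}). \tag{13}$$
Since $\mathbb ES(x)=m^{\mathsf T}b$ and $\operatorname{Var}S(x)=\mathbb E[\beta^{\mathsf T}B\beta]+m^{\mathsf T}\Gamma m$, the mean and variance are as claimed.

*Step 4: the law.* We use a Stein kernel, as in [15] and, for bilinear forms, [16]. Write $x^\circ=x-m=F(g)$, and let $T=\int_0^1DF(g_\sigma)DF(g)^{\mathsf T}d\sigma$, where $DF$ is the Jacobian. Then $\|T\|\lesssim1$, and $(x^\circ,T)$ is independent of $X$. By (2), for every smooth $f$ whose gradient grows at most polynomially,
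$$\mathbb E[x^\circ f(x^\circ)]=\mathbb E[T\nabla f(x^\circ)].$$

For $t\in[0,1]$, let $\chi=\exp(\mathrm i(b+t\xi)^{\mathsf T}x^\circ)$ and $\varphi(t)=\mathbb E\chi$. Applying the identity conditionally on $X$ gives
$$\varphi'(t)=-\mathbb E\big[\xi^{\mathsf T}T(b+t\xi)\,\chi\big],$$
$$\mathbb E\big[x^{\circ\mathsf T}\Gamma x^\circ\,\chi\big]=\mathbb E\big[\operatorname{tr}(T\Gamma)\,\chi\big]+\mathrm i\,\mathbb E\big[x^{\circ\mathsf T}\Gamma T(b+t\xi)\,\chi\big].$$
We have three estimates in $L^2$:

- $\xi^{\mathsf T}T(b+t\xi)=t\operatorname{tr}(T\Gamma)+O(n^{-1/2})$. Indeed, given $T$, the left side is $Cn^{-1/2}$-Lipschitz in $X$ and has mean $t\operatorname{tr}(T\Gamma)$.
- $x^{\circ\mathsf T}\Gamma T(b+t\xi)=O(n^{-1/2})$, because $\mathbb E|\Gamma x^\circ|^2\lesssim p/n^2$ by (9).
- $x^{\circ\mathsf T}\Gamma x^\circ=\nu+O(n^{-1/2})$, by the same bound and the Poincaré inequality.

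Together they give $\varphi'(t)=-t\nu\varphi(t)+O(n^{-1/2})$. Integrating the derivative of $e^{\nu t^2/2}\varphi(t)$ yields
$$\mathbb Ee^{\mathrm i\beta^{\mathsf T}x^\circ}=e^{-\nu/2}\,\mathbb Ee^{\mathrm ib^{\mathsf T}x^\circ}+O(n^{-1/2}).$$
By (9) and (12), both $(\beta-\bar\beta)^{\mathsf T}m$ and $(b-\bar\beta)^{\mathsf T}x^\circ$ are $O(n^{-1/2})$ in $L^2$. With (13), this completes the proof. □

### 3.3. Discussion of the results

*A balance condition is needed.* Take $p=n$, $Z=I_p$, $x_1=\sqrt n\,e_1$, and $x_i\sim\mathcal N(0,I_p-e_1e_1^{\mathsf T})$ for $i\ge2$. This two-class model satisfies (A1) and (A2). Here $Q_{11}=1/2$, whereas $\bar Q_{11}=\delta_1$ solves $\delta_1=(1+\delta_1)/(2+\delta_1)$ and so equals $(\sqrt5-1)/2$. The error does not vanish, so (A3) cannot simply be dropped.

*The Gaussian limit of [1, Th. 3] fails in general.* Take two classes of equal size, one distributed as $\mathrm{ReLU}(g_1)e_1$ and the other as $\mathcal N(0,I_p)$. All the assumptions hold. For $x$ in the first class, $S(x)=0$ with probability at least $1/2$. No deterministic centering and scaling can then make $S(x)$ converge to $\mathcal N(0,I_d)$.

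*When the Gaussian limit holds.* Suppose $\mathcal V\succeq cI_d$. Since $\mathcal V$ and $W$ are bounded, Theorem 2 and Lévy's continuity theorem show that $\mathcal V^{-1/2}(S(x)-\bar\beta^{\mathsf T}m)$ converges in law to $\mathcal N(0,I_d)$ if and only if
$$\mathbb Ee^{\mathrm i\omega^{\mathsf T}\bar\beta^{\mathsf T}(x-m)}-e^{-\omega^{\mathsf T}\bar\beta^{\mathsf T}B\bar\beta\,\omega/2}\longrightarrow0$$
locally uniformly in $\omega$. This holds when the test class is Gaussian, whatever the other classes are. It can fail with well-conditioned covariances. For one class with $y_i=1$ and $x=(\mathrm{ReLU}(g_1),g_2,\dots,g_p)$, the vector $\bar\beta$ is a multiple of $e_1$ bounded away from zero, and the condition is violated.

*The mean and covariance formulas of [1] are correct.* Suppose the labels are constant on classes. Index all quantities by classes, and let $x$ belong to class $\ell$. Then $\bar\beta^{\mathsf T}m_\ell$ is the vector $\bar S_\ell$ of [1]. As there, let
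$$\tilde\Psi_{ab}=\frac{n_b}{n^2}w_aw_b\operatorname{tr}\bar Q\Sigma_a\bar Q\Sigma_b,\qquad \Psi=(I_k-\tilde\Psi)^{-1}\tilde\Psi.$$
Equation (8) gives $\theta_a=n\Psi_{a\ell}/(n_\ell w_\ell)$. Since $n_a\Psi_{a\ell}=n_\ell\Psi_{\ell a}$, the limiting second moment $\bar\beta^{\mathsf T}\Sigma_\ell\bar\beta+W$ equals
$$\bar\beta^{\mathsf T}\Sigma_\ell\bar\beta+\frac1{w_\ell}\sum_{a=1}^k\Psi_{\ell a}w_a\Big(\bar\beta^{\mathsf T}\Sigma_a\bar\beta+y_ay_a^{\mathsf T}-y_am_a^{\mathsf T}\bar\beta-\bar\beta^{\mathsf T}m_ay_a^{\mathsf T}\Big).$$
This is the matrix $V_\ell$ of [1]. Its quadratic, constant and linear parts in $\bar\beta$ are the terms written there with $\Phi$, $D^\ell_\Psi$ and $\Theta$, respectively.
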